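\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\NW}{\mathsf{NW}}
\newcommand{\ESW}{\mathsf{ESW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Split}{\texttt{Split}}

\title{Nash Welfare under Friends Appreciation Is NP-Hard\\ to Approximate within Any Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Nash welfare, the geometric mean of the utilities, in hedonic games with \emph{Friends Appreciation} ($\FA$) preferences, where friendship need not be mutual. The utilitarian welfare of these games has a constant-factor approximation. We prove that the Nash welfare has none unless $\mathsf{P}=\mathsf{NP}$. Moreover, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{O(\log\log N)})$, every polynomial-time algorithm has ratio $\Omega(\log\log n)$, where $n$ is the number of agents. For every fixed $\epsilon\in(0,1)$, both bounds persist if the algorithm may disregard its $n^{1-\epsilon}$ worst-off agents. On the positive side, if just two agents may be disregarded, we give a randomized $O(\log n)$-approximation for the Nash welfare and a deterministic $4$-approximation for the egalitarian welfare. Thus, once two agents may be disregarded, the Nash welfare is the only one of the three classical objectives that is NP-hard to approximate within every constant.
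\end{abstract}

\section{Introduction}

In a hedonic game, agents are partitioned into coalitions, and each agent cares only about who is in her own coalition. Under \emph{Friends Appreciation} ($\FA$) preferences~\cite{dimitrov}, each agent regards every other agent as a friend or an enemy. She wants as many friends as possible and, subject to that, as few enemies as possible. In the standard additive representation, a friend is worth $1$ and an enemy is worth $-1/n$, where $n$ is the number of agents.

There are three classical measures of the quality of a partition. The \emph{utilitarian} welfare is the sum of the utilities. In $\FA$ games it can be approximated within $4+o(1)$~\cite{ffv}. The \emph{egalitarian} welfare is the minimum utility. Elkind, Flammini and Varricchio~\cite{efv} approximate it within a factor of $2$ if every agent has at least two friends, if friendship is symmetric, or if agents are evaluated by their expected utility in a lottery. They close their paper by asking about the third measure, the \emph{Nash} welfare, which is the geometric mean of the utilities and the usual compromise between the other two.

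One might expect the compromise to admit a constant-factor approximation too. The grand coalition gives at least half of her best possible utility to every agent with two or more friends. Only the agents with a single friend suffer, and to help them it suffices to split off a constant fraction of the population. We show that the expectation is wrong: it is hard to find a large group that can be split off without much harm to its own members.

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:hard}) is that the Nash welfare in $\FA$ games is NP-hard to approximate within any constant. Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{O(\log\log N)})$, it also cannot be approximated within $c\log\log n$, for some $c>0$. The hard instances are asymmetric, and their only friendship cycles are pairs of mutual friends.

One agent with no friend in her coalition makes the Nash welfare zero, so a hardness result could be an artifact of a few agents. Ours is not. For every fixed $\epsilon\in(0,1)$, it holds even if the $n^{1-\epsilon}$ lowest utilities are removed from the algorithm's score, while the optimum is still evaluated on all agents. We call the removed agents \emph{exempt}.

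In the other direction, two exemptions suffice for a randomized $O(\log n)$-approximation on all instances (Theorem~\ref{thm:nash}). With two exemptions, the same procedure gives a deterministic $4$-approximation for the egalitarian welfare (Theorem~\ref{thm:egal}). For comparison, the deterministic ratio obtained in~\cite{efv} for general instances, without exemptions, is $n/2$. Hence, with two exemptions, both the arithmetic mean and the minimum of the utilities can be approximated within a constant, but the geometric mean cannot unless $\mathsf{P}=\mathsf{NP}$.

Our upper and lower bounds do not match, and we do not obtain a sublinear ratio without exemptions.

\subsection{Related Work}

Besides~\cite{efv}, the closest work is by Pagano and Schlenga~\cite{ps}, who study the Nash welfare in additively separable hedonic games. For symmetric $\FA$ games they give a $2n$-approximation, and they leave the complexity of the $\FA$ case open. Their valuations are ours multiplied by $n$, which does not affect approximation ratios. In the different model of fractional hedonic games, the Nash welfare is APX-hard~\cite{fhg}. Partitions of a digraph in which every vertex has an out-neighbor in its own part are studied by Mina\v{r}\'ik, Moran and Skotnica~\cite{mms}.

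Our reduction adapts the recursive tree construction that Halperin and Krauthgamer~\cite{hk} used for \textsc{Group Steiner Tree}, which builds on the integrality gap of Halperin et al.~\cite{hkksw}. The idea of generating groups by a critical branching process is theirs. We need a version that bounds partial coverage and works at constant depth, so we prove one in full (Lemma~\ref{lem:tree}). To keep it deterministic, we recycle randomness with expanders, in the manner of Impagliazzo, Nisan and Wigderson~\cite{inw}. Finally, an $\FA$ game has neither costs nor a budget, and our reduction shows how the Nash objective supplies both.

\section{Model and Preliminaries}

Logarithms are to base $2$ unless stated otherwise.

\subsection{Friends Appreciation Games}

An instance consists of a set $\agents$ of $n\ge3$ agents and a set of friends $F_i\subseteq\agents\setminus\{i\}$ for each agent $i$. We write $f_i=|F_i|$. The \emph{friendship graph} $G^f$ has an arc $(i,j)$ whenever $j\in F_i$. If a partition $\pi$ places $i$ in a coalition $C$ that contains $d$ of her friends, her utility is
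\[
u_i(\pi)=d-\frac{|C|-1-d}{n}.
\]

\begin{observation}\label{obs:u}
If $d=0$, then $u_i(\pi)\le0$. If $d=1$, then $u_i(\pi)=(n-|C|+2)/n$. If $d\ge2$, then $u_i(\pi)\ge d/2$. Whenever $d\ge1$, we have $d\,(n-|C|)/n\le u_i(\pi)\le d$.
\end{observation}

A partition is \emph{positive} if all utilities are positive, or equivalently, if every agent has a friend in her coalition. This is the guarantee \textsc{oneF} of~\cite{efv}. We assume that $f_i\ge1$ for all $i$, since otherwise no partition is positive. The grand coalition $\{\agents\}$ then gives every agent utility at least $2/n$.

\subsection{Nash Welfare, Approximation, and Exemptions}

Let $u_{(1)}\le\dots\le u_{(n)}$ be the sorted utilities in $\pi$. For $0\le k<n$, define
\[
\ESW_k(\pi)=u_{(k+1)},\qquad
\NW_k(\pi)=\begin{cases}\bigl(\prod_{j>k}u_{(j)}\bigr)^{1/(n-k)}&\text{if }u_{(k+1)}>0,\\ 0&\text{otherwise.}\end{cases}
\]
Thus $\ESW_0$ and $\NW_0$ are the usual egalitarian and Nash welfare. Both quantities are non-decreasing in $k$. Let $\opt=\max_\pi\NW_0(\pi)$, and note that $\opt\ge2/n$.

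An algorithm is an \emph{$\alpha$-approximation for the Nash welfare with $k$ exemptions} if it returns a partition $\pi$ with $\NW_k(\pi)\ge\opt/\alpha$. For the egalitarian welfare, the requirement is $\ESW_k(\pi)\ge\max_{\pi'}\ESW_0(\pi')/\alpha$. The case $k=0$ is ordinary approximation, and increasing $k$ only makes the task easier.

\section{Hardness of Approximation}

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$, and consider polynomial-time algorithms for the Nash welfare under $\FA$ with at most $n^{1-\epsilon}$ exemptions (in particular, with none).
\begin{enumerate}
\item No such algorithm has a constant ratio, unless $\mathsf{P}=\mathsf{NP}$.
\item There is a $c>0$ such that no such algorithm has ratio $c\log\log n$ for all large $n$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{O(\log\log N)})$.
\end{enumerate}
Both statements hold even if every directed cycle of $G^f$ has length two.
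\end{theorem}

We reduce from the following problem.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textsc{Exact Hitting Set}:

\smallskip
\textit{Input:} A list of $M$ sets, each of size two or three, with union $V$.

\smallskip
\textit{Question:} Is there an $S\subseteq V$ with $|S\cap Q|=1$ for every set $Q$ in the list?
}}
\end{center}

Call an instance \emph{$\eta$-far} if, for every $S\subseteq V$, at least $\eta M$ sets $Q$ in the list have $|S\cap Q|\ne1$.

\begin{lemma}\label{lem:pcp}
There are a constant $\eta\in(0,1)$ and a polynomial-time reduction from \textsc{Sat} to \textsc{Exact Hitting Set} that maps satisfiable formulas to yes-instances and unsatisfiable formulas to $\eta$-far instances.
\end{lemma}

\begin{proof}
This is a standard consequence of the PCP theorem~\cite{almss}. That theorem gives a constant $\eta_0\in(0,1)$ and a polynomial-time reduction from \textsc{Sat} to 3-CNF formulas with three distinct variables per clause. Satisfiable formulas stay satisfiable, and for unsatisfiable ones every assignment violates at least an $\eta_0$ fraction of the resulting clauses.

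Treat the literals as elements. For each clause $a\vee b\vee c$, take new elements $s_1,\dots,s_4$ and list the six sets
\[
\{\bar a,s_1,s_2\},\quad\{b,s_2,s_3\},\quad\{\bar c,s_3,s_4\},\quad\{a,\bar a\},\quad\{b,\bar b\},\quad\{c,\bar c\}.
\]
Given a satisfying assignment, put the true literals in $S$. For each clause in which $b$ is false, add $s_2$ if $a$ is true and $s_3$ otherwise. Then add every $s_1$ and $s_4$ whose set is not yet hit. Every set is now hit exactly once.

Conversely, given $S$, make a variable true if its positive literal is in $S$. Suppose that the six sets of a clause are each hit exactly once, yet $a,b,c$ are all false. Then $\bar a,\bar c\in S$ and $b\notin S$. Hence $s_2,s_3\notin S$, and the second set is not hit, a contradiction. We can therefore take $\eta=\eta_0/6$.
\end{proof}

We first amplify this constant gap by means of a covering problem on trees, and then encode the covering problem as a game.

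\subsection{Covering Groups by a Tree}

For $v\in V$, let $w(v)\ge1/M$ be the fraction of the listed sets that contain $v$. Then $\sum_v w(v)\le3$. For a word $x=v_1\cdots v_h$ over $V$, let $w(x)=w(v_1)\cdots w(v_h)$; the empty word has weight $1$.

Fix an integer $H\ge2$. A \emph{tree} is a possibly empty, prefix-closed set $T$ of words of length at most $H$. Its cost is $\cost(T)=\sum_{x\in T}w(x)$. A \emph{group} is a non-empty set of words of length exactly $H$. Given a family of groups $(L_\omega)_{\omega\in\Omega}$, let $\cov(T)$ be the fraction of $\omega\in\Omega$ with $L_\omega\cap T\ne\emptyset$.

\begin{lemma}\label{lem:tree}
There is an absolute integer constant $K$ with the following property. Given an instance of \textsc{Exact Hitting Set} and $H\ge2$, one can construct in time $(MH)^{O(H)}$ a family $(L_\omega)_{\omega\in\Omega}$ of groups, with $|\Omega|\ge M^H$ and $|L_\omega|\le3^H$, such that:
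\begin{enumerate}
\item for a yes-instance, some tree $T$ has $\cov(T)=1$ and $\cost(T)=H+1$;
\item for an $\eta$-far instance, every tree $T$ has $\cov(T)\le K\cost(T)/H^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\lambda=1/H$. We use the following standard fact, obtained by powering explicit constant-degree expanders and applying the expander mixing lemma~\cite[Chapter~21]{ab}. On any finite set, one can construct in polynomial time a regular undirected multigraph of degree $H^{O(1)}$ such that a uniformly random two-step walk $(\omega_1,\omega_2,\omega_3)$ satisfies
\begin{equation}\label{eq:mix}
\Pr[\omega_s\in U\text{ and }\omega_t\in U']\ge\mu\mu'-\lambda\sqrt{\mu\mu'}
\end{equation}
for all $s\ne t$ and all subsets $U,U'$ of densities $\mu,\mu'$. Each $\omega_t$ is uniformly distributed.

\smallskip
\textbf{Construction.} Let $\Omega_0$ have a single element $\omega$, with $L_\omega$ consisting of the empty word. An element $\omega$ of $\Omega_{j+1}$ consists of an entry $Q=\{v_1,\dots,v_{|Q|}\}$ of the list and a two-step walk $(\omega_1,\omega_2,\omega_3)$ in the multigraph on $\Omega_j$. Walks that use different parallel edges are counted separately. Set
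\[
L_\omega=\bigcup_{t=1}^{|Q|}\{v_t y: y\in L_{\omega_t}\}.
\]
Take $\Omega=\Omega_H$. The size and time bounds are immediate.

\smallskip
\textbf{Yes-instances.} If $S$ hits every set exactly once, then $\sum_{v\in S}w(v)=1$. The tree of all words over $S$ of length at most $H$ therefore costs $H+1$. By induction on $j$, every $L_\omega$ with $\omega\in\Omega_j$ contains a word over $S$, so this tree meets every group.

\smallskip
\textbf{Far instances.} Fix a tree $T$ with $\cov(T)>0$. For a word $x$ of length $h\le H$, let $q(x)$ be the probability, over a uniform $\omega\in\Omega_{H-h}$, that $xy\in T$ for some $y\in L_\omega$. Then $q(x)=0$ for $x\notin T$, and $q$ takes the value $\cov(T)$ on the empty word.

Put $g(z)=z+z^2/12$ and $\kappa=\eta/192$. We claim that every word $x$ of length less than $H$ satisfies
\begin{equation}\label{eq:local}
(1+\lambda)\sum_{v\in V}w(v)\,g(q(xv))\ \ge\ g(q(x))+\kappa\,q(x)^2 .
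\end{equation}

To see this, write $t=q(x)$. Let $Y_Q$ be the probability of the event defining $q(x)$, conditioned on the first component of $\omega$ being $Q$. Thus $\mathbb{E}_Q[Y_Q]=t$. Let $a_Q\ge b_Q\ge c_Q$ be the values $q(xv)$ for $v\in Q$, with $c_Q=0$ if $|Q|=2$. Given $Q$, the event is a union of events with these probabilities, each determined by a different position of the walk. Hence $Y_Q\le a_Q+b_Q+c_Q$. Applying~\eqref{eq:mix} to the two likeliest events also gives
\[
Y_Q\le a_Q+b_Q+c_Q-a_Qb_Q+\lambda a_Q .
\]
Use the latter bound for the linear term of $g(Y_Q)$ and the former for the quadratic term. Since $a_Qb_Q+a_Qc_Q+b_Qc_Q\le3a_Qb_Q$, we obtain
\[
g(Y_Q)\le(1+\lambda)\bigl(g(a_Q)+g(b_Q)+g(c_Q)\bigr)-\tfrac12a_Qb_Q .
\]
Averaging over $Q$ shows that the left-hand side of~\eqref{eq:local} is at least
\[
\mathbb{E}_Q\Bigl[g(Y_Q)+\tfrac12a_Qb_Q\Bigr]
=g(t)+\mathbb{E}_Q\Bigl[\tfrac1{12}(Y_Q-t)^2+\tfrac12a_Qb_Q\Bigr].
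\]
Now consider $S=\{v:q(xv)\ge t/4\}$. If $|S\cap Q|\ge2$, then $a_Qb_Q\ge t^2/16$. If $S\cap Q=\emptyset$, then $Y_Q\le3t/4$, so $(Y_Q-t)^2\ge t^2/16$. One of these cases occurs for at least an $\eta$ fraction of the list. The last expectation is therefore at least $\eta t^2/192$, which proves~\eqref{eq:local}.

For $0\le h\le H$, define
\[
G_h=(1+\lambda)^h\sum_{|x|=h}w(x)g(q(x)),\qquad C_h=\sum_{x\in T,\ |x|=h}w(x).
\]
Multiplying~\eqref{eq:local} by $(1+\lambda)^hw(x)$ and summing over the words of length $h<H$ yields
\[
G_{h+1}\ge G_h+\kappa\sum_{|x|=h}w(x)q(x)^2 .
\]
In particular, $G_h\ge G_0\ge\cov(T)>0$. Since $(1+\lambda)^h\le e$ and $13e/12<3$, we also have
\[
G_h\le3\sum_{|x|=h}w(x)q(x)\le3C_h .
\]
By Cauchy--Schwarz, $G_h^2\le9C_h\sum_{|x|=h}w(x)q(x)^2$. Thus $G_{h+1}\ge(1+z_h)G_h$, where $z_h=\kappa G_h/(9C_h)\le1$. It follows that
\[
\frac1{G_h}-\frac1{G_{h+1}}\ge\frac{z_h}{2G_h}=\frac{\kappa}{18C_h}.
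\]
Summing over $h<H$ and applying Cauchy--Schwarz once more, we get
\[
\frac1{\cov(T)}\ge\frac1{G_0}\ge\frac{\kappa}{18}\sum_{h<H}\frac1{C_h}\ge\frac{\kappa H^2}{18\cost(T)} .
\]
The lemma holds with $K=\lceil18/\kappa\rceil$.
\end{proof}

\subsection{From Trees to Games}

In the game below, almost all agents have one friend. About half of them are tied to a hub, and their utility is roughly the fraction of agents outside the hub's coalition. The others can leave that coalition only together with a tree of brokers. Each broker who leaves loses almost all of her friends. This is how the Nash product charges for the tree.

\paragraph{Parameters.}
Take the groups given by Lemma~\ref{lem:tree}, and set
\[
\Lambda=\max\{3^{H+1},\,2\lceil\log|\Omega|\rceil\},\qquad
P=2^\Lambda,\qquad
\ell=\frac{P}{H\Lambda},\qquad
R=P^{\lceil2/\epsilon\rceil}.
\]
Then $|\Omega|\le\sqrt P$. Since $\Lambda\ge27$, we also have $H\Lambda\le\Lambda^2\le\sqrt P$. Hence $\ell\ge\sqrt P\ge M^H$, so $\ell w(x)\ge1$ for every word $x$ of length at most $H$.

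\paragraph{The game.}
There is one \emph{hub} $r$, and there are $R$ disjoint \emph{blocks}. Each block contains the following agents. All friends named below, except the hub, belong to the same block.
\begin{itemize}
\item There are $P$ \emph{followers}. The only friend of a follower is $r$.
\item There are two \emph{anchors}. Each is the only friend of the other.
\item For every word $x$ of length at most $H$, there is a chain of $\lceil\ell w(x)\rceil$ \emph{brokers}. The friends of a broker are the $P$ followers and her \emph{successor}, who is the next broker in the chain. For the last broker of the chain of $xv$, the successor is the first broker of the chain of $x$. For the last broker of the chain of the empty word, it is the first anchor.
\item For every $\omega\in\Omega$, there is a \emph{representative}. Her friends are the first brokers of the chains of the words in $L_\omega$.
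\item Every representative has $\lceil P/|\Omega|\rceil$ \emph{clients}, and she is their only friend.
\end{itemize}
The only friend of $r$ is one fixed follower. The directed cycles of $G^f$ are exactly this pair and the pairs of anchors.

The chain of $x$ has between $\ell w(x)$ and $2\ell w(x)$ brokers. A block therefore has at most $2\ell\sum_{h\le H}3^h\le3^{H+1}\ell\le P/H$ brokers. It has between $P$ and $P+\sqrt P$ clients, and fewer than $3P$ agents in total. Consequently, with $k=\lfloor n^{1-\epsilon}\rfloor$,
\begin{equation}\label{eq:sizes}
2RP\le n\le4RP,\qquad k\le\frac{n}{R^{\epsilon}}\le\frac{n}{P^2}\le\frac{4R}{P}.
\end{equation}
Let $m_0$ be the total number of brokers, and set $\Gamma=(P+1)^{m_0/n}$.

\begin{lemma}\label{lem:yes}
For a yes-instance, $\opt\ge\Gamma/64$.
\end{lemma}

\begin{proof}
Let $T$ be a tree of cost $H+1$ that meets every group. Let $B$ consist of all anchors, representatives and clients, together with the chains of the words of $T$ in every block. Let $A=\agents\setminus B$.

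In the partition $\{A,B\}$, every agent has a friend in her coalition, and both coalitions have size at least $RP\ge n/4$. By Observation~\ref{obs:u}, all utilities are at least $1/4$, and each broker in $A$ has utility at least $P/2\ge(P+1)/4$. The number $m^*$ of brokers in $B$ is at most $2R\ell(H+1)\le4RP/\Lambda\le2n/\Lambda$. Since $P+1\le4^\Lambda$,
\[
\NW_0(\{A,B\})\ge\tfrac14(P+1)^{(m_0-m^*)/n}\ge\tfrac14\cdot\Gamma\cdot4^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:no}
For an $\eta$-far instance, every partition $\pi$ satisfies $\NW_k(\pi)\le8(2K+1)\Gamma/H$.
\end{lemma}

\begin{proof}
Let $X$ be a set of $k$ agents with the lowest utilities. We may assume that $\NW_k(\pi)>0$, so every agent outside $X$ has a friend in her coalition. Let $A$ be the coalition of the hub. Call a block \emph{clean} if it is disjoint from $X$. Let $m$ be the number of brokers of clean blocks who are outside $A$, and put $y=\Lambda m/n$.

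\smallskip
\textbf{Step 1: Clients outside $A$.}
Consider a clean block with $m'$ brokers outside $A$. All its followers are in $A$. Hence a broker outside $A$ has exactly one friend in her coalition, namely her successor, and her utility is at most $1$.

Let $T$ be the set of words whose first broker, in this block, is outside $A$. Following successors shows that $T$ is prefix-closed and that the chains of its words lie entirely outside $A$. Thus $m'\ge\ell\cost(T)$.

If a client is outside $A$, then so is her representative, and so is some friend of that representative. The corresponding group therefore meets $T$. By Lemma~\ref{lem:tree}, the number of clients of this block outside $A$ is at most
\[
2P\cov(T)\le\frac{2PKm'}{\ell H^2}=\frac{2K\Lambda m'}{H}.
\]
Over all clean blocks, at most $2Kyn/H$ clients are outside $A$.

\smallskip
\textbf{Step 2: Agents with one friend.}
Call the followers and clients of clean blocks \emph{ordinary}, and let $Z$ be the set of all other agents. By~\eqref{eq:sizes}, the blocks that are not clean contain at most $3Pk\le12R$ agents. Adding the brokers, the representatives, the anchors and the hub gives
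\[
|Z|+2\le R\Bigl(\frac PH+\sqrt P+17\Bigr)\le\frac{2RP}{H}\le\frac nH .
\]
Put $\theta=(2Ky+1)/H$. Together with Step~1, this shows that $n-|A|+2\le\theta n$ and that $A$ contains at least $(1-\theta)n$ ordinary agents. By Observation~\ref{obs:u}, each of them has utility at most $\min\{\theta,1\}$.

The product of their utilities is thus at most $(2\theta)^n$. This is clear if $\theta\ge1$, and for $\theta<1$ it follows from $\theta^{1-\theta}\le e^{1/e}\theta\le2\theta$.

\smallskip
\textbf{Step 3: The Nash product.}
We bound the product of the utilities of the agents outside $X$.
\begin{itemize}
\item The ordinary agents in $A$ contribute at most $(2\theta)^n$.
\item The brokers contribute at most $(P+1)^{m_0-m}\le(\Gamma2^{-y})^n$.
\item The representatives contribute at most $3^{HR|\Omega|}\le2^{\Lambda R\sqrt P}\le2^n$.
\item Every other agent has one friend, and so contributes at most $1$.
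\end{itemize}
As $y2^{-y}\le1$, we get
\[
\NW_k(\pi)^{n-k}\le\bigl(4\Gamma2^{-y}\theta\bigr)^n\le\Bigl(\frac{4(2K+1)\Gamma}{H}\Bigr)^n .
\]
No agent has more than $P+1$ friends, so $\NW_k(\pi)^k\le(P+1)^{n/P^2}\le2^n$. Multiplying the last two bounds and taking $n$-th roots proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:pcp} and build the game above. Run an algorithm with at most $k$ exemptions whose ratio on this game is less than $H/(512(2K+1))$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, its output $\pi$ satisfies $\NW_k(\pi)>8(2K+1)\Gamma/H$ if and only if the formula is satisfiable. This inequality can be tested in time polynomial in $n$ by raising both sides to the power $n(n-k)$. The game can also be built in time polynomial in $n$, and for fixed $\epsilon$,
\[
\log n=O(\Lambda)=O\bigl(3^H+H\log(MH)\bigr).
\]

For the first statement, let $H$ be a sufficiently large constant. Then $n$ is polynomial in $M$.

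For the second, we may assume that $M$ is large, and we take $H=\lceil\log_3\log M\rceil$. Then $n=M^{O(\log\log M)}$ and $\log\log n=O(H)$. For a sufficiently small $c>0$, we have $c\log\log n<H/(512(2K+1))$, as required.
\end{proof}

\section{Approximation with Two Exemptions}

\begin{theorem}\label{thm:nash}
Under $\FA$, let $\Delta=\max\{2,\max_if_i\}$. There is a randomized polynomial-time algorithm that, with probability at least $1-2^{-n}$, computes an $O(\log\Delta)$-approximation for the Nash welfare with two exemptions. In particular, its ratio is $O(\log n)$.
\end{theorem}

\begin{theorem}\label{thm:egal}
Under $\FA$, there is a deterministic polynomial-time $4$-approximation for the egalitarian welfare with two exemptions.
\end{theorem}

Both theorems rest on one procedure. It either splits off a prescribed fraction of the agents, or finds a large set of agents that no positive partition can separate.

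\subsection{The Splitting Procedure}

The input consists of a number $\delta\in(0,1/4]$ and a \emph{designated friend} $\varphi(i)\in F_i$ for every agent $i$. For distinct agents $h$ and $v$, let $D_h(v)$ be the set of agents $i$ for which the sequence $i,\varphi(i),\varphi^2(i),\dots$ reaches $v$ without first visiting $h$. Thus $v\in D_h(v)$ and $h\notin D_h(v)$. Moreover,
\begin{equation}\label{eq:closed}
\text{for }i\notin\{h,v\}:\qquad i\in D_h(v)\iff\varphi(i)\in D_h(v).
\end{equation}
The procedure builds a set $B$, and we always write $A=\agents\setminus B$.

\paragraph{\Split$(\varphi,\delta)$:}
If some pair of distinct agents $h,v$ satisfies $\delta n\le|D_h(v)|\le(1-\delta)n$, return $B=D_h(v)$.

Otherwise, choose an agent $h$ such that $|D_h(v)|<2\delta n$ for all $v\ne h$, and start with $B=\emptyset$. To \emph{absorb} $v$ is to add $D_h(v)$ to $B$. Repeatedly apply the first applicable rule below, and stop immediately after any absorption that makes $|B|\ge\delta n$.
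\begin{enumerate}
\item If some $v\in A\setminus\{h\}$ has a friend in $B$, absorb $v$.
\item If $G^f[A\setminus\{h\}]$ has a directed cycle $v_1\to\dots\to v_s\to v_1$, absorb $v_s,v_{s-1},\dots,v_1$ in this order.
\item Stop.
\end{enumerate}
The output is the partition $\{A,B\}$, with $B$ omitted if it is empty.

\begin{lemma}\label{lem:split}
The procedure is well defined and runs in polynomial time. There is a set $X$ of two agents such that every agent outside $X$ has a friend in her coalition, and one of the following holds.
\begin{enumerate}
\item[(a)] Both $A$ and $B$ have size at least $\delta n$, and at most $3\delta n$ agents outside $X$ are separated from their designated friends.
\item[(b)] We have $|B|<\delta n$ and $F_i\subseteq A$ for all $i\in A\setminus X$. Moreover, every positive partition has a coalition containing $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the initial test succeeds, then (a) holds with $X=\{h,v\}$, by~\eqref{eq:closed}. Assume that it fails.

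We first show that a suitable agent $h$ exists. Every weak component of the digraph with arcs $(i,\varphi(i))$ has exactly one cycle. Let $\rho$ lie on the cycle of a largest component. If $|D_\rho(v)|<\delta n$ for all $v\ne\rho$, take $h=\rho$.

Otherwise, among the agents $h\ne\rho$ with $|D_\rho(h)|>(1-\delta)n$, take one that minimizes $|D_\rho(h)|$. The set $D_\rho(h)$ lies in one component and has more than $n/2$ agents, so it lies in the component of $\rho$. Fix $v\ne h$, and suppose that $i\in D_h(v)\cap D_\rho(h)$. The sequence from $i$ meets $v$ before $h$, and $h$ before $\rho$. Hence $v\ne\rho$ and $i\in D_\rho(v)\subseteq D_\rho(h)$. Also $h\notin D_\rho(v)$, because otherwise the component would have a cycle avoiding $\rho$. By minimality and the failure of the initial test, $|D_\rho(v)|<\delta n$. Thus $D_h(v)$ has fewer than $\delta n$ agents inside $D_\rho(h)$, and fewer than $\delta n$ outside it, as required.

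Each application of rule~1 or~2 enlarges $B$, so the running time is polynomial. By~\eqref{eq:closed}, the following hold throughout:
\begin{itemize}
\item $h\in A$, and $\varphi(i)\in A$ for every $i\in A\setminus\{h\}$;
\item every member of $B$ has a friend in $B$, except possibly the agent $v_s$ of an unfinished application of rule~2.
\end{itemize}
Let $X$ consist of $h$ and this exceptional agent, or of $h$ and any other agent if there is no exception.

Suppose that the procedure stops because $|B|\ge\delta n$. The last absorption added fewer than $2\delta n$ agents, so $|B|<3\delta n$ and $|A|>(1-3\delta)n\ge\delta n$. Outside $X$, only members of $B$ can be separated from their designated friends. Hence (a) holds.

Suppose instead that it stops by rule~3. Then $|B|<\delta n$, the agents of $A\setminus\{h\}$ have all their friends in $A$, and $G^f[A\setminus\{h\}]$ is acyclic. Take any positive partition and any $i\in A$. Starting at $i$, repeatedly move to a friend in the same coalition. This walk cannot leave $A$ before visiting $h$, and it cannot stay in $A\setminus\{h\}$ forever. So $i$ is in the coalition of $h$, and (b) holds.
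\end{proof}

\subsection{Logarithmic Approximation of the Nash Welfare}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Set $\delta=1/(4\log\Delta)$. Choose each $\varphi(i)$ independently and uniformly from $F_i$, and let $\pi$ be the output of \Split$(\varphi,\delta)$. Let $X$ be as in Lemma~\ref{lem:split}, and let $\pi^*$ maximize $\NW_0$. Note that $\pi^*$ is positive.

For $U\subseteq\agents$, let $d_i(U)$ be the number of friends of $i$ on her own side of $\{U,\agents\setminus U\}$. Call a pair $(U,S)$ of subsets of $\agents$ \emph{consistent} if every $i\in S$ is on the same side as $\varphi(i)$. A fixed pair is consistent with probability $\prod_{i\in S}d_i(U)/f_i$. There are $4^n$ pairs. By the union bound, with probability at least $1-2^{-n}$,
\begin{equation}\label{eq:good}
\prod_{i\in S}\frac{d_i(U)}{f_i}\ge8^{-n}\qquad\text{for every consistent pair }(U,S).
\end{equation}
Assume that~\eqref{eq:good} holds. We claim that
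\begin{equation}\label{eq:product}
\prod_{i\notin X}u_i(\pi)\ge\Bigl(\frac{\delta}{16}\Bigr)^n\prod_{i\notin X}u_i(\pi^*).
\end{equation}

In case (a), Observation~\ref{obs:u} gives $u_i(\pi)\ge\delta\,d_i(A)$ for all $i\notin X$. Apply~\eqref{eq:good} with $U=A$ and with $S$ the set of agents outside $X$ who are together with their designated friends. Each of the at most $3\delta n$ other agents outside $X$ has $d_i(A)/f_i\ge1/\Delta$, and $\Delta^{-3\delta n}\ge2^{-n}$. Since $u_i(\pi^*)\le f_i$, inequality~\eqref{eq:product} follows.

In case (b), consider $i\in A\setminus X$. If $f_i\ge2$, then $u_i(\pi)\ge f_i/2\ge u_i(\pi^*)/2$. If $f_i=1$, then $u_i(\pi)\ge u_i(\pi^*)$, because her coalition in $\pi^*$ contains $A$. Each of the fewer than $\delta n$ agents of $B\setminus X$ has $u_i(\pi)\ge3/4\ge u_i(\pi^*)/(2\Delta)$. The ratio of the two products in~\eqref{eq:product} is therefore at least $2^{-n}\Delta^{-\delta n}\ge4^{-n}$, which proves the claim.

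The two agents in $X$ have utility at most $n$ in $\pi^*$, so $\prod_{i\notin X}u_i(\pi^*)\ge\opt^n/n^2\ge(\opt/4)^n$. Put $t=\delta\,\opt/64$. Since $\opt\ge2/n$, we have $t\ge1/(128n^2)$. By~\eqref{eq:product},
\[
\NW_2(\pi)\ge\Bigl(\prod_{i\notin X}u_i(\pi)\Bigr)^{1/(n-2)}\ge t^{\,n/(n-2)}\ge t\cdot(128n^2)^{-2/(n-2)}.
\]
For $n\ge3$, the last factor is bounded below by a positive absolute constant. Hence $\NW_2(\pi)=\Omega(\opt/\log\Delta)$.
\end{proof}

\subsection{Constant Approximation of the Egalitarian Welfare}

\begin{proof}[Proof of Theorem~\ref{thm:egal}]
Let $\pi^*$ maximize $\ESW_0$, and let $\tau>0$ be its value. If every agent has at least two friends, the grand coalition gives each agent $i$ utility at least $f_i/2\ge\tau/2$, as observed in~\cite{efv}.

Otherwise $\tau\le1$. Choose $\varphi$ arbitrarily, run \Split$(\varphi,1/4)$, and apply Lemma~\ref{lem:split} and Observation~\ref{obs:u}. In case (a), every agent outside $X$ has utility at least $1/4$. In case (b), the agents of $B\setminus X$ have utility at least $3/4$. An agent $i\in A\setminus X$ has utility at least $1$ if $f_i\ge2$, and at least $u_i(\pi^*)\ge\tau$ if $f_i=1$. In both cases, all but two agents have utility at least $\tau/4$.
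\end{proof}

\section{Conclusions and Future Work}

Unless $\mathsf{P}=\mathsf{NP}$, the Nash welfare in $\FA$ games has no constant-factor approximation, even with $n^{1-\epsilon}$ exemptions. In contrast, the utilitarian welfare has one with no exemptions~\cite{ffv}, and the egalitarian welfare has one with two.

Two gaps remain. With two exemptions, our conditional lower bound is $\Omega(\log\log n)$ and our upper bound is $O(\log n)$. The reduction stops at $\log\log n$ because it needs brokers for all words, whose total weight is exponential in $H$, while one agent can lose only $O(\log n)$ in log-utility. Without exemptions, we do not improve on the $O(n)$ ratio of the grand coalition, and it would be interesting to know whether a polylogarithmic ratio is possible.

\end{document}
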